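# Instance-Optimal Goodness-of-Fit Tests for Black-Box Classifiers on the Sphere, with Polynomially Fewer Samples than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether a black-box classifier is within a given $f$-divergence of the true conditional law of the labels, using $n\le d^{1-\varepsilon}$ samples in dimension $d$. Our benchmark is the most powerful test that knows the data distribution and the classifier up to a rotation of the features. We show that a single distribution-free test matches this benchmark, up to an arbitrarily small loss of power and a constant factor in sample size.

The classifier takes finitely many values and is evaluated only at the sampled points. The power guarantee assumes that the features lie on a sphere, and that each pair of classifier output and label has probability bounded below and a bounded conditional feature density. No smoothness, sparsity or low-dimensional structure is assumed.

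The main step is to show that, up to rotation, the law of the sample is determined in total variation by a bounded number of moments indexed by trees. The distribution-free test is not computationally explicit. In the model-X setting with uniform features, we give an explicit test and determine the sample complexity of each such instance in this range up to constants. At $n=d\log^4d$, no single test matches the benchmark, even with polynomially many samples.

## 1 Introduction

A probabilistic classifier $\hat\eta$ reports an estimate of $\eta(x)=\mathbb P(Y=1\mid X=x)$ for each feature vector $x\in\mathbb R^d$. Holdout accuracy says little about how close the two functions are. Javanmard and Mehrabi [JM24] therefore proposed to test
$$H_0:\quad \mathbb E\Big[D_f\big(\mathsf{Bern}(\eta(X))\,\|\,\mathsf{Bern}(\hat\eta(X))\big)\Big]\le\tau \tag{1}$$
for a chosen $f$-divergence and tolerance $\tau$. Their test, GRASP, has finite-sample level for every $\eta$ and $\hat\eta$. It comes in a distribution-free version and in a model-X version that uses the law of the features.

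GRASP is meant to be usable when the dimension exceeds the sample size. Its power, however, depends on a score function supplied by the user, and the best score involves the unknown $\eta$. When $n\ll d$, even a logistic $\eta$ cannot be learned. This raises the following question.

*(∗) With no model for $\eta$ or $\hat\eta$, and fewer samples than dimensions, is there one test that is about as powerful as any test designed for the problem at hand?*

Something must be hidden from the competing test, since a test that knows $\eta$ needs only a bounded number of samples at any fixed gap. We hide only the coordinate system. The competitor knows the joint law of $(X,\hat\eta(X),Y)$ up to a rotation of $X$, and has unlimited computation. This covers every rotation-invariant procedure, such as tests based on radial kernels or on networks trained by gradient descent from an isotropic initialization.

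We answer (∗) affirmatively for $n\le d^{1-\varepsilon}$, features on a sphere, and classifiers with finitely many outputs, under a boundedness condition (Assumption 2.1). The reason is that all the information such a sample carries, up to rotation, is contained in a bounded number of *tree moments*. This holds although $\eta$ and $\hat\eta$ may be arbitrarily rough functions of all $d$ coordinates.

### 1.1 Related works

**Goodness-of-fit.** Tests for black-box classifiers were developed in [ZDY23, JM24, CL26]. Their power depends on an auxiliary partition, score or distinguisher. Minimax rates for tolerant testing are known, up to logarithms, in discrete, Gaussian sequence and smooth models [CJKL22, KMWB25]. These rates describe the worst alternative in a class, whereas our guarantee holds at each alternative.

**Sublinear sample sizes.** In linear models with known covariance, the explained variance can be estimated from order $\sqrt d$ samples [Dic14, VG18]. The closest work to ours is that of Kong and Valiant [KV18]. They treat unknown covariance and logistic models, and prove matching lower bounds for linear models. Their statistics are products of inner products along paths, and ours extend these to trees. To our knowledge, it was not known that any bounded family of statistics suffices for arbitrary conditional laws.

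**Invariant high-dimensional problems.** Trees and tensor networks describe optimal low-degree polynomial procedures in spiked models [MW22, KMW24]. Harmonic expansions describe the computational complexity of learning multi-index models [DLB25, LM26]. Our lower bound applies to all tests, and a multi-index form is one of its consequences (Corollary 3.3).

**Instance optimality.** Competing with an oracle that knows the instance up to a symmetry is an idea from discrete distribution testing and learning, where the symmetry permutes the alphabet [ADJOP11, VV16]. P. Valiant [Val11] showed that, for distributions with small atoms, moments determine the law of a sample up to permutation. Theorem 3.2 plays this role for rotations.

**Techniques.** We use Lindeberg replacement and the cumulant expansion of [Bar86, KKP96]. Spherical harmonics were used to analyze random subspaces in [KR11]. Lemma A.2 contains a spherical form of the anti-concentration inequality of [CW01].

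### 1.2 Summary of contributions and organization

- Section 2 states the assumption and defines the benchmark.
- Section 3 introduces tree moments. It shows that, under the assumption and for $n\le d^{1-\varepsilon}$, they control the total variation distance between samples observed up to rotation.
- Section 4 gives a distribution-free test that matches the benchmark in this range.
- Section 5 gives an explicit model-X test for uniform features, with a matching lower bound at each instance.
- Section 6 compares this test with GRASP, and shows that instance optimality fails just above $n=d$.

Proofs are in Appendix A.

### 1.3 Notation

Let $\mathbb S$ be the sphere of radius $\sqrt d$ in $\mathbb R^d$, let $\omega$ be its uniform law, and let $\gamma=\mathsf N(0,I_d)$. A *rotation* is any orthogonal map. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for an $L^2$ norm, and $\Pi_H$ for the projection onto a subspace $H$. Unless stated otherwise, constants $C,c>0$ depend only on the parameters $\varepsilon$ and $B$ below. We do not optimize them.

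## 2 Problem formulation

The classifier takes values in a finite set $\mathcal S\subset(0,1)$, as happens when probabilities are reported to a fixed precision. Put $S=\hat\eta(X)$, and call $Z=(S,Y)\in\mathcal Z=\mathcal S\times\{0,1\}$ the *mark* of $X$. A test observes i.i.d. copies of $(X,Z)$.

Let $f$ be convex and continuous on $[0,\infty)$, with $f(1)=0$. For a law $P$ of $(X,Z)$, define
$$D(P)=\mathbb E_P\Big[D_f\big(\mathsf{Bern}(P(Y=1\mid X,S))\,\|\,\mathsf{Bern}(S)\big)\Big].$$
This is the quantity in (1), and it also covers randomized classifiers. The two null hypotheses are
$$\mathcal H^{\rm DF}_\tau=\{Q\text{ on }\mathbb R^d\times\mathcal Z: D(Q)\le\tau\},\qquad \mathcal H^{\rm X}_\tau=\{Q\in\mathcal H^{\rm DF}_\tau: X\sim\omega\}.$$

Fix $\varepsilon\in(0,1)$ and $B\ge|\mathcal Z|$. The following assumption concerns the alternative. The level guarantees do not use it.

**Assumption 2.1.** Every mark $z$ has probability $\pi_z\ge1/B$, and given $Z=z$ the features have a density $p_z\le B$ with respect to $\omega$.

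Let $\mathcal P_B$ be the set of such laws. If $X\sim\omega$, the second condition follows from the first. In that case $\eta$ and $\hat\eta$ are arbitrary measurable functions for which no mark is rare.

Write $OP$ for the law of $(OX,Z)$. Let $\bar P^n$ be the average of $(OP)^{\otimes n}$ over a uniformly random rotation $O$.

**Definition 2.2 (power envelope).** Fix a null hypothesis and a level $\alpha\in(0,1)$. The power envelope at $P$ is
$$\beta_n(P)=\sup_\phi\ \inf_O\ \mathbb E_{(OP)^{\otimes n}}[\phi],$$
where $\phi$ ranges over randomized level-$\alpha$ tests on $n$ samples. We write $\beta_n^{\rm DF}$ and $\beta_n^{\rm X}$ for the two nulls.

Both nulls are closed under rotations, so averaging a test over rotations preserves its level. Hence $\beta_n(P)=\sup_\phi\mathbb E_{\bar P^n}[\phi]$, and it suffices to consider invariant tests.

**Remark 2.3.** The benchmark sees the classifier only at sampled points. Evaluations at additional random feature vectors, such as the counterfeits of model-X GRASP, count toward $n$. With unlimited queries, a competitor could read the rotation off the classifier. A single real-valued output could likewise encode the unrotated $X$, which is why we take $\mathcal S$ finite.

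**Remark 2.4.** Including randomized classifiers in $\mathcal H_\tau^{\rm X}$ does not weaken the benchmark. A test that is valid for all deterministic classifiers is valid for randomized ones (Section A.6).

## 3 Tree moments

### 3.1 Test statistic

A *marked tree* $t$ has a mark $z_v$ at each of its $|t|$ vertices. With independent $(X_v,Z_v)\sim P$, its moment is
$$\mu_t(P)=\mathbb E\Big[\prod_{v}\mathbf 1\{Z_v=z_v\}\prod_{\{u,v\}\text{ an edge}}\langle X_u,X_v\rangle\Big].$$
Single vertices give the calibration table of the classifier. Single edges give the inner products of the vectors $\mathbb E[\mathbf 1\{Z=z\}X]$.

Set $m=\lceil1/\varepsilon\rceil+1$ and $k=2m$. Let $\mu(P)$ be the vector of moments of all marked trees with at most $k$ vertices. Its length does not depend on $d$. Define
$$\|a\|_n=\max_{|t|\le k}\sqrt{\frac{n^{|t|}}{d^{|t|-1}}}\;|a_t|,\qquad \Delta_n(P,Q)=\|\mu(P)-\mu(Q)\|_n .$$
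Note that
$$\|a\|_N\ge\sqrt{N/n}\,\|a\|_n\qquad\text{for }N\ge n. \tag{2}$$

**Algorithm 1 (tree statistics).** Given $n\ge k$ samples, do the following for each marked tree $t$ with $|t|\le k$.

1. Choose a root. Assign to the vertices disjoint blocks $I_v$ of $b=\lfloor n/k\rfloor$ samples.
2. Working up from the leaves, compute
$$\hat u_v=\frac1b\sum_{i\in I_v}\mathbf 1\{Z_i=z_v\}\Big(\prod_{c\text{ a child of }v}\langle\hat u_c,X_i\rangle\Big)X_i .$$
3. At the root, omit the final factor $X_i$ and call the result $\hat\mu_t$.

The vector $\hat\mu$ is rotation invariant and is computed in $O(nd)$ operations.

**Proposition 3.1.** There is a constant $C_0$ such that, if $k\le n\le d$ and $X$ has a density at most $B$ with respect to $\omega$, then
$$\mathbb E\,\|\hat\mu-\mu(P)\|_n^2\le C_0 .$$

The proof is in Section A.1.

### 3.2 Tree moments determine the law of the sample

The next theorem is our main result.

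**Theorem 3.2.** For all $P,Q\in\mathcal P_B$ and $1\le n\le d^{1-\varepsilon}$,
$$\mathsf{TV}(\bar P^n,\bar Q^n)\le C\Big(\Delta_n(P,Q)+\sqrt{n/d}\Big). \tag{3}$$
Conversely, for $k\le n\le d$,
$$\mathsf{TV}(\bar P^n,\bar Q^n)\ge1-8C_0/\Delta_n(P,Q)^2 .$$

The proof is in Sections A.2 and A.3, and it applies to any set of at most $B$ marks. For large $d$, the number of samples needed to distinguish $P$ from $Q$ up to rotation is therefore within a constant factor of
$$\min_{|t|\le k}\left(\frac{d^{|t|-1}}{|\mu_t(P)-\mu_t(Q)|^2}\right)^{1/|t|},$$
whenever this number is at most $d^{1-\varepsilon}$. The constants are uniform over $P$ and $Q$, which may vary with $d$ in any way.

The argument has three parts. First, an invariant test sees a point only through its projection onto the span of the other points, and this removes high spherical harmonics. That allows us to replace an arbitrary test by a smooth function of the Gram matrix. Second, we expand the change in its expectation, along a path from $P$ to $Q$, as a sum over connected graphs. A graph with $v$ vertices and $e$ edges contributes $O(\sqrt{n^v/d^e})$, so only small trees matter. Third, we rotate $P$ and $Q$ so that tree moments change little along the whole path.

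For a subspace $V$, let $P^V$ be the average of $OP$ over the rotations that fix $V$ pointwise. Its conditional densities depend on $x$ only through $\Pi_Vx$.

**Corollary 3.3.** There is $r=r(\varepsilon,B)$ with the following property. If the features under $P$ have density at most $B$ with respect to $\omega$, then some subspace $V$ of dimension at most $r$ satisfies
$$\mu(P^V)=\mu(P),\qquad D(P^V)\le D(P).$$
If $P\in\mathcal P_B$ and $n\le d^{1-\varepsilon}$, then also $\mathsf{TV}\big(\bar P^n,\overline{P^V}{}^{\,n}\big)\le C\sqrt{n/d}$.

The proof is in Section A.4. Thus every problem in $\mathcal P_B$ is indistinguishable, up to rotation, from one that involves boundedly many directions. No invariant test can certify misfit that lies outside those directions.

## 4 Distribution-free setting

### 4.1 Decision rule

Although $P$ cannot be learned from so few samples, Theorem 3.2 shows that $\bar P^n$ can. We learn it on one part of the data and test on the other.

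Fix $\delta'>0$. The set $\{\mu(P):P\in\mathcal P_B\}$ is bounded and finite-dimensional. We can therefore choose finitely many laws $P_1,P_2,\ldots\in\mathcal P_B$ that are $\delta'$-dense for $\Delta_n$. For each $j$, fix an invariant level-$\alpha$ test $\phi_j$ of $\mathcal H^{\rm DF}_\tau$ whose power at $P_j$ is at least $\beta^{\rm DF}_n(P_j)-\delta'$.

**Algorithm 2 (distribution-free test).**

1. Compute $\hat\mu$ from $N$ samples.
2. Choose $\hat\jmath$ to minimize $\|\hat\mu-\mu(P_j)\|_n$.
3. Apply $\phi_{\hat\jmath}$ to $n$ fresh samples.

### 4.2 Size and power of the test

**Theorem 4.1.** For every $\delta>0$ there are $C_1,d_0,\delta'$, depending only on $\varepsilon,B,\delta$, such that the following holds. If $d\ge d_0$ and $n\le d^{1-\varepsilon}$, then Algorithm 2 with $N=\lceil C_1n\rceil$

(a) has level $\alpha$ under every law in $\mathcal H^{\rm DF}_\tau$;

(b) has power at least $\beta^{\rm DF}_n(P)-\delta$ at every $P\in\mathcal P_B$.

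The proof is in Section A.5. There is no slack in the tolerance, and the constants do not depend on $f$, $\tau$ or $\alpha$. The same proof works for any null hypothesis that is closed under rotations. The result is statistical: we do not give an efficient way to construct the tests $\phi_j$.

## 5 Model-X setting

### 5.1 Test statistic and decision rule

When $X\sim\omega$ is known, the tree statistics alone suffice. Compute $\hat\mu$ from $N$ samples and set
$$U_\tau=\inf_{Q\in\mathcal H^{\rm X}_\tau}\|\hat\mu-\mu(Q)\|_N .$$
The *tree test* rejects when
$$U_\tau\ge\sqrt{C_0/\alpha}. \tag{4}$$
As in GRASP, we minimize a discrepancy over the null. Here the rank histogram is replaced by tree moments, and there is no score to choose. By Corollary 3.3, the infimum may be restricted to laws whose marks depend only on the first $r$ coordinates. We do not analyze the cost of this optimization.

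### 5.2 Size and power of the test

Define the distance of $P$ from the null by $\rho_n(P)=\inf_{Q\in\mathcal H_\tau^{\rm X}}\Delta_n(P,Q)$.

**Theorem 5.1.** Let $k\le N\le d$, $n\le d^{1-\varepsilon}$ and $P\in\mathcal P_B$.

(a) The tree test has level $\alpha$ under every law in $\mathcal H^{\rm X}_\tau$.

(b) If $\rho_N(P)\ge2\sqrt{C_0/\alpha}$, its power at $P$ is at least $1-4C_0/\rho_N(P)^2$.

(c) The envelope satisfies $\beta_n^{\rm X}(P)\le\alpha+C\big(\rho_n(P)+\sqrt{n/d}\big)$.

(d) For every $\delta>0$ there are $C_1,d_0$, depending only on $\varepsilon,B,\alpha,\delta$, such that the following holds. If $d\ge d_0$, $N\ge C_1n$ and $\beta^{\rm X}_n(P)\ge\alpha+\delta$, then the tree test has power at least $1-\delta$ at $P$.

The proof is in Section A.6. For large $d$, the sample complexity of the instance $(P,\tau)$ is thus of order $\min\{n:\rho_n(P)\ge1\}$, whenever this number is at most $d^{1-\varepsilon}$.

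Part (a) also shows that $\min\{1,C_0/U_\tau^2\}$ is a valid p-value. Since $U_\tau$ is nonincreasing in $\tau$, the supremum of the rejected tolerances (zero if there are none) is a lower confidence bound for $D(P)$.

## 6 Two examples

### 6.1 Comparison with GRASP

Let $X\sim\omega$, $\hat\eta\equiv1/2$ and $\eta(x)=1/(1+e^{-2\langle\theta,x\rangle})$, where $\theta$ is an unknown unit vector. Take $f(x)=x\log x$, and fix $0<\tau<\lim_{d\to\infty}D(P)$.

**Proposition 6.1.**

(a) The power of the tree test tends to one if $N/\sqrt d\to\infty$ and $N\le d$.

(b) Consider either version of GRASP, with its finite-sample rule and a fixed number $L$ of rank bins. Suppose its score has no ties and is trained on a separate set of $o(d)$ labeled samples. Then its power, averaged over uniform $\theta$, is at most $\alpha+o(1)$, whatever the size of the test sample.

The proof is in Section A.7. The rate in (a) agrees with the rate in [KV18] for estimation within the logistic model. Here the level holds without that model.

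### 6.2 Sample sizes above the dimension

The exponent one in the condition $n\le d^{1-\varepsilon}$ cannot be raised. Take $\hat\eta\equiv1/2$, total variation as the divergence, and $\tau=0$.

**Proposition 6.2.** Let $n=\lceil d\log^4d\rceil$. For large $d$ there is a family of laws in $\mathcal P_2$, with uniform features, such that:

(a) every member has $\beta_n^{\rm DF}(P)=\beta_n^{\rm X}(P)=1$;

(b) for each fixed $A$, every level-$\alpha$ test of $\mathcal H^{\rm X}_0$ that uses at most $d^A$ samples has power at most $\alpha+o(1)$ at some member.

The proof is in Section A.8. We leave open the range $d^{1-o(1)}\le n\le d\log^4d$, and whether Assumption 2.1 can be relaxed to allow rare marks or strongly anisotropic features.

## References

[ADJOP11] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky and S. Pan. Competitive closeness testing. COLT, 2011.

[Bar86] A. D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields*, 1986.

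[CJKL22] C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. COLT, 2022.

[CL26] Y. Chen and J. Lei. Evaluating black-box classifiers via stable adaptive two-sample inference. arXiv:2604.05470.

[CW01] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[Dic14] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

[DLB25] A. Damian, J. D. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

[DWW51] A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.

[JM24] A. Javanmard and M. Mehrabi. GRASP: a goodness-of-fit test for classification learning. *J. R. Stat. Soc. B*, 2024. arXiv:2209.02064.

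[KKP96] A. Khorunzhy, B. Khoruzhenko and L. Pastur. Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.*, 1996.

[KMW24] D. Kunisky, C. Moore and A. Wein. Tensor cumulants for statistical inference on invariant distributions. FOCS, 2024.

[KMWB25] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717.

[KR11] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.

[KV18] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[LM26] H. Latourelle-Vigeant and T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

[MW22] A. Montanari and A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv preprint, 2022.

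[Val11] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.

[VG18] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

[VV16] G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. STOC, 2016.

[ZDY23] J. Zhang, J. Ding and Y. Yang. Is a classification procedure good enough? A goodness-of-fit assessment tool for classification learning. *J. Amer. Statist. Assoc.*, 2023.

## A Proofs of theorems and lemmas

Constants may now also depend on the degrees and orders of derivatives involved. In the end, all of these are functions of $\varepsilon$ and $B$.

### A.1 Proof of Proposition 3.1

If $X$ has density at most $B$, Hölder's inequality gives
$$\mathbb E\prod_{i\le j}|\langle x_i,X\rangle|\le C\prod_{i\le j}|x_i|. \tag{5}$$
For a rooted tree $t$ with root mark $z$ and subtrees $t_1,\dots,t_j$ at the children of the root, define
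$$u_t=\mathbb E\Big[\mathbf 1\{Z=z\}\prod_{c\le j}\langle u_{t_c},X\rangle\,X\Big]. \tag{6}$$
The same formula without the last factor $X$ gives $\mu_t$. By (5), $|u_t|$ and $|\mu_t|$ are bounded. The estimates $\hat u_t$ and $\hat\mu_t$ are unbiased, because the blocks are independent.

Put $\xi=d/b\ge1$. We show by induction that
$$\|\mathrm{Cov}(\hat u_t)\|_{\rm op}\le C\xi^{|t|}/d .$$
This bound implies $\mathbb E|\hat u_t|^2\le C\xi^{|t|}$.

Fix a unit vector $x$ and condition on the vectors $\hat u_{t_c}$. By (5), the expected conditional variance of $\langle x,\hat u_t\rangle$ is at most
$$\frac Cb\prod_c\mathbb E|\hat u_{t_c}|^2\le C\xi^{|t|}/d .$$

The conditional mean is multilinear in the independent vectors $\hat u_{t_c}$. Expanding around their means gives uncorrelated terms, one for each nonempty set of children. For a set of size $a$, the second moment of the term is at most the product of the $a$ covariance norms times $|\mathbb E[\psi X^{\otimes a}]|^2$, where $\psi=\psi(X,Z)$ satisfies $\mathbb E\psi^2\le C$.

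We claim that $|\mathbb E[\psi X^{\otimes a}]|^2\le Cd^{a-1}$. For $a=1$ this follows from Cauchy–Schwarz and (5). For $a\ge2$, using an independent copy,
$$|\mathbb E[\psi X^{\otimes a}]|^2=\mathbb E[\psi\psi'\langle X,X'\rangle^a]\le Cd^{a/2}\le Cd^{a-1}.$$
Each term is therefore at most $C\xi^{|t|-1}/d$, which completes the induction.

The same argument without the factor $\langle x,X\rangle$ gives $\mathrm{Var}(\hat\mu_t)\le C\xi^{|t|}/d\le Cd^{|t|-1}/n^{|t|}$. Summing over the boundedly many trees proves the proposition. ∎

### A.2 Lemmas for Theorem 3.2

Here $n\le d^{1-\varepsilon}$, $\lambda=n/d$ and $K=4m$. We may assume that $d$ is large, since (3) is trivial for bounded $d$.

Let $\mathcal Y_\ell$ be the space of spherical harmonics of degree $\ell$. For a subspace $H$, let $\mathcal A_Hh=\mathbb E_\omega[h(X)\mid\Pi_HX]$.

**Lemma A.1 (high harmonics).** Let $H$ be the span of at most $d^{1-\varepsilon}$ independent points, each with density at most $2B$. If $h\in L^2(\omega)$ is orthogonal to the polynomials of degree at most $J$, then for every $q\ge2$,
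$$\mathbb E\|\mathcal A_Hh\|^q\le C_J\,d^{-\varepsilon J}\|h\|^q .$$

*Proof.* Since $\mathcal A_H$ is an orthogonal projection, it suffices to take $q=2$.

First let $H'$ be a uniformly random subspace of dimension $M=\lceil4Bd^{1-\varepsilon}\rceil$. The operator $\mathcal A_{H'}$ averages over the rotations that fix $H'$, so it preserves each $\mathcal Y_\ell$. On $\mathbb S$, the invariant polynomials of degree at most $\ell$ are exactly the polynomials of degree at most $\ell$ in $\Pi_{H'}x$. Hence $\mathcal A_{H'}$ has rank $\binom{M+\ell-1}{\ell}$ on $\mathcal Y_\ell$.

The self-adjoint operator $\mathbb E\mathcal A_{H'}$ commutes with rotations, so it is a scalar on the irreducible space $\mathcal Y_\ell$. Taking traces, and using $\dim\mathcal Y_\ell\ge\binom{d+\ell-2}{\ell}$, this scalar is at most
$$\prod_{j=0}^{\ell-1}\frac{M+j}{d-1+j}\le C_Jd^{-\varepsilon J}\qquad\text{for }\ell\ge J .$$
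This proves the bound for $H'$.

Now generate the given points by rejection sampling from one stream of uniform points, with acceptance probability $1/(2B)$. Except with probability $\exp(-cd^{1-\varepsilon})$, they all occur among the first $M$ points of the stream. Let $H'$ be the span of those $M$ points. When $H\subset H'$ we have $\|\mathcal A_Hh\|\le\|\mathcal A_{H'}h\|$, and the lemma follows. ∎

Let $\mathcal T$ be the Markov operator on $\mathbb S$ that adds $\mathsf N(0,\sigma^2I_d)$ noise and rescales to $\mathbb S$. It is self-adjoint and commutes with rotations.

**Lemma A.2 (deconvolution).** There is a constant $\sigma>0$ with the following property. For every density $p\le B$ there is a density $p^\sharp\le2B$ such that $\mathcal Tp^\sharp-p$ is orthogonal to the polynomials of degree at most $K$. Moreover, for $j\le K$,
$$\int\langle u,x\rangle^jp^\sharp\,d\omega=\sum_{a\le j/2}c_{j,a}\,|u|^{2a}\int\langle u,x\rangle^{j-2a}p\,d\omega, \tag{7}$$
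where the coefficients $c_{j,a}$ are bounded and do not depend on $p$.

*Proof.* We first show that every polynomial $g$ of degree at most $K$ satisfies
$$\int|g|\,p\,d\omega\ge c\|g\|. \tag{8}$$
Let $\|g\|=1$. Gaussian hypercontractivity, applied to each homogeneous harmonic component, gives $\|g\|_{L^4(\omega)}\le C$. By the Paley–Zygmund inequality, $\omega(|g|\ge1/2)\ge c$.

Take independent $X,X'\sim\omega$. Given the great circle through them, $X$ is uniform on it. On that circle $|g|$ is a constant times a product of at most $2K$ factors $|e^{i\vartheta}-\zeta|$. If $|g(X)|\le\delta<1/2$ and $|g(X')|\ge1/2$, then at $X$ some factor is at most $(2\delta)^{1/(2K)}(1+|\zeta|)$. This has probability $O(\delta^{1/(2K)})$. By independence,
$$\omega(|g|\le\delta)\le C\delta^{1/(2K)} .$$
Choose $\delta$ to make the right side at most $1/(2B)$. Then $\int|g|p\,d\omega\ge\delta/2$, which proves (8).

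On $\mathcal Y_\ell$, the operator $\mathcal T$ is multiplication by $m_\ell=\mathbb E\,\mathcal G_\ell(\cos\vartheta)$. Here $\vartheta$ is the angle moved, and $\mathcal G_\ell$ is the Gegenbauer polynomial with $\mathcal G_\ell(1)=1$, which is bounded by one on $[-1,1]$. We have $\mathbb E(1-\cos\vartheta)\le2\sigma^2$. Markov's inequality for polynomials therefore gives $|1-m_\ell|\le2\ell^2\sigma^2$.

Let $p_\ell$ be the component of $p$ in $\mathcal Y_\ell$, and put $y=\sum_{\ell\le K}(m_\ell^{-1}-1)p_\ell$. Then $\|y\|\le C\sigma^2$. For small $\sigma$, (8) shows that $g\mapsto\int gy\,d\omega$ has norm at most $1/2$ on the polynomials of degree at most $K$, viewed as a subspace of $L^1(p\omega)$. By the Hahn–Banach theorem, it equals $g\mapsto\int gwp\,d\omega$ for some function $w$ with $|w|\le1/2$. The function $p^\sharp=p(1+w)$ is a density, since $m_0=1$, and it has the required orthogonality.

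For (7), let $|u|=1$. On the polynomials of degree at most $K$, $\mathcal T$ has an inverse of norm at most $2$. By symmetry and parity,
$$\mathcal T^{-1}\langle u,\cdot\rangle^j=\sum_ac_{j,a}\langle u,\cdot\rangle^{j-2a}.$$
The Gram matrix of the powers of $\langle u,X\rangle$ converges, as $d\to\infty$, to the positive definite Gaussian one. Hence the $c_{j,a}$ are bounded. Integrating against $\mathcal Tp^\sharp$ gives (7). ∎

We extend functions on $\mathbb S$ to be constant on rays. Let $G\in\mathbb R^{n\times d}$ have independent rows $G_i\sim p_i\gamma$, where the $p_i\le2B$ are densities on $\mathbb S$. Then $X_i=\sqrt d\,G_i/|G_i|$ has density $p_i$ and is independent of $|G_i|$.

For functions of a symmetric $n\times n$ matrix, let $\partial_{ii'}$ be the derivative in the direction $e_ie_{i'}^\top+e_{i'}e_i^\top$. With this convention,
$$\nabla_{G_i}\big[\Phi(GG^\top)\big]=\sum_{i'=1}^nG_{i'}\,\partial_{ii'}\Phi(GG^\top). \tag{9}$$

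**Lemma A.3 (smooth tests).** Let $F:\mathbb S^n\to[0,1]$ be rotation invariant. There is a smooth function $\Phi$, on symmetric matrices with positive diagonal, such that for every $G$ as above:

(a) $|\mathbb E\Phi(GG^\top)-\mathbb E(\mathcal T^{\otimes n}F)(X_1,\dots,X_n)|\le e^{-cd}$.

(b) $\mathbb E\sum\big(\partial_{i_1i_1'}\cdots\partial_{i_ji_j'}\Phi(GG^\top)\big)^2\le C_jd^{-j}$, where the sum is over all $2j$ indices.

(c) Each derivative in (b) is a product of $2j$ factors of the form $\sqrt d/|G_i|$ and a rotation-invariant function of $(X_1,\dots,X_n)$ bounded by $d^{C_j}$.

*Proof.* For $x\in\mathbb R^{n\times d}$, let $\Psi(x)=\mathbb EF(x+\sigma W)$, where $W$ is a standard Gaussian matrix. Bessel's inequality for Hermite polynomials gives $|\nabla^j\Psi|\le\sqrt{j!}\,\sigma^{-j}$. By invariance $\Psi(x)=\Phi_1(xx^\top)$, where $\Phi_1(M)=\Psi([M^{1/2},0])$ is smooth on positive definite matrices.

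We use the chain rule in the following form. For a map $A$, write $(\nabla^iA)^*T=\nabla^i\langle T,A\rangle$. Then $\nabla^j(\Phi_1\circ A)$ is a sum over partitions of the $j$ derivatives. A partition with $a$ blocks contributes the tensor product of the operators $(\nabla^iA)^*$, one for each block of size $i$, applied to $\nabla^a\Phi_1$.

Take $A(x)=xx^\top=M$, with $\|M/d-I\|_{\rm op}\le1/2$. Then $(\nabla A)^*T=2Tx$ has norm between $\sqrt{2d}\,|T|$ and $\sqrt{6d}\,|T|$. Also $(\nabla^2A)^*T=2T\otimes I_d$ has norm $2\sqrt d\,|T|$, and higher derivatives vanish. Isolating the partition into singletons gives
$$d^{j/2}|\nabla^j\Phi_1|\le C|\nabla^j\Psi|+C\sum_{a<j}d^{a/2}|\nabla^a\Phi_1| .$$
By induction, $|\nabla^j\Phi_1(M)|\le C_jd^{-j/2}$ for these $M$.

Let $\chi$ be the indicator of $\{\|M/d-I\|_{\rm op}\le0.4\}$, convolved in each independent entry with a smooth density supported on $[-1/n,1/n]$. Define
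$$\mathcal C(M)_{ab}=\frac{dM_{ab}}{\sqrt{M_{aa}M_{bb}}},\qquad \Phi=(\chi\Phi_1)\circ\mathcal C .$$
The derivatives of $\Phi$ are polynomially bounded at Gram matrices with diagonal $d$. Moreover $\Phi(\Lambda M\Lambda)=\Phi(M)$ for every positive diagonal $\Lambda$. These two facts give (c).

Call $M=GG^\top$ good if $\|M/d-I\|_{\rm op}\le0.1$. By the standard singular value bound for Gaussian matrices, $M$ fails to be good with probability at most $2(2B)^ne^{-c'd}\le e^{-cd}$. For good $M$, we have $\chi=1$ near $\mathcal C(M)$. This gives (a).

For good $M$ we also have $|\nabla^i\langle T,\mathcal C\rangle|\le Cd^{1-i}|T|$. Indeed, each partial derivative that involves two distinct indices $a,b$ is $O(d^{1-i}|T_{ab}|)$, and those with three or more distinct indices vanish. The derivative in $M_{aa}$ alone is
$$O\Big(d^{-i}\sum_b|T_{ab}M_{ab}|\Big)=O(d^{1-i}|T_{a\cdot}|).$$
The chain rule now gives $|\nabla^j\Phi(M)|\le C_jd^{-j/2}$. The sum in (b) equals $4^j|\nabla^j\Phi|^2$, and by (c) the remaining matrices contribute an exponentially small amount. ∎

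**Lemma A.4 (cumulant expansion).** Let $\varphi$ be a derivative of fixed order from Lemma A.3(b), viewed as a function of the row $G_i=g$. Put $p=p_i$, and let $h\in L^2(\gamma)$ satisfy $\|h\|\le C$. Define symmetric tensors $c_j$ by the Taylor series
$$\sum_{j\ge0}\langle c_j,u^{\otimes j}\rangle=\frac{\int e^{\langle u,g\rangle}h\,d\gamma}{\int e^{\langle u,g\rangle}p\,d\gamma}. \tag{10}$$
For every $A$ there is a constant $R$ such that
$$\int\varphi h\,d\gamma=\sum_{j\le R}\int\langle c_j,\nabla^j\varphi\rangle\,p\,d\gamma+\mathcal R,$$
where $\mathcal R$ is a function of the other rows with $L^2$ norm $O(d^{-A})$.

*Proof.* We first prove the following claim. Fix $q\ge2$, an exponent $A'$, and a bound on the degree of a monomial $g^\beta$. If $\psi\in L^2(\gamma)$ is orthogonal to the polynomials up to a large enough constant degree, then
$$\Big\|\int\psi\,g^\beta\varphi\,d\gamma\Big\|_{L^q(\text{other rows})}\le Cd^{-A'}\|\psi\|. \tag{11}$$

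Write $g=\varrho x$ with $x\in\mathbb S$, and let $H$ be the span of the other rows. By Lemma A.3(c), $\varphi=\varrho^{-a}w(x)$, up to factors with bounded moments that depend on the other radii. Here $|w|\le d^C$ and $w=\mathcal A_Hw$. Split $w$ into its harmonics of degree above $J$ and of degree at most $J$.

For the high part, let $\tilde\psi(x)=\mathbb E_\gamma[\psi g^\beta\varrho^{-a}\mid x]$, so that $\|\tilde\psi\|\le d^C\|\psi\|$. The contribution of this part is $\int(\mathcal A_H\tilde\psi_{>J})\,w\,d\omega$. By Lemma A.1, its $L^q$ norm is $O(d^{C-\varepsilon J/q})\|\psi\|$.

A harmonic of degree $\ell\le J$ is $\varrho^{-\ell}$ times a homogeneous polynomial in $g$. Replace $\varrho^{-a-\ell}$ by its Taylor polynomial of degree $J$ in $\varrho^2-1$. Every fixed $L^q$ norm of $\varrho^2-1$ is $O(d^{-1/2})$, and fixed inverse moments of $\varrho$ are bounded. So the low part of $g^\beta\varphi$ is within $O(d^{C-J/2})$, in $L^2(\gamma)$, of a polynomial of degree at most $|\beta|+3J$. The function $\psi$ is orthogonal to this polynomial.

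In both bounds the exponent $C$ does not depend on $J$. Taking $J$ large proves (11).

We turn to the expansion. After cancelling $e^{|u|^2/2}$, the Taylor coefficients of the numerator and denominator in (10) are Hermite coefficients of $h$ and $p$. They have bounded norms, and the denominator has constant term one. Hence $|c_j|\le C_j$.

Choose $R$ large enough for (11) with $\beta=0$, $q=2$ and $A'=A$. Let $p'$ be the Hermite truncation of $p$ at a degree $R'\ge R$. By (9), each $\langle c_j,\nabla^j\varphi\rangle$ with $j\le R$ is a sum of at most $d^{C_R}$ terms. Each term is a bounded multiple of a monomial in the entries of $G$ times a derivative of $\Phi$. Apply (11) with $\psi=p-p'$ and $q=4$, together with Hölder's inequality. For $R'$ large, replacing $p$ by $p'$ in the expansion changes it by $O(d^{-A})$ in $L^2$.

Now integrate by parts. This is valid for large $d$, because the singularity of $\varphi$ at the origin has bounded order. The remaining error is $\int\varphi\psi\,d\gamma$, where
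$$\psi=h-\sum_{j\le R}\langle c_j,\nabla^j\rangle^*p'$$
and the star denotes the adjoint in $L^2(\gamma)$. The $j$th term has norm at most $(R'+j)^{j/2}|c_j|\,\|p'\|$, so $\|\psi\|\le C$. Comparing coefficients in (10) shows that $\psi$ is orthogonal to the polynomials of degree at most $R$. One more use of (11) completes the proof. ∎

For the last lemma, fix $P,Q\in\mathcal P_B$ with conditional densities $p_z,q_z$, and put $\delta_0=\Delta_n(P,Q)/\sqrt n$. Let $\nu_t(P)=\mu_t(P)/\prod_v\pi_{z_v}$ be the tree moment conditional on the marks. Single-vertex trees are included in $\Delta_n$, and $\pi_z\ge1/B$. Therefore
$$|\nu_t(P)-\nu_t(Q)|\le C\delta_0\lambda^{-(|t|-1)/2}\qquad\text{for }|t|\le k. \tag{12}$$
A *mixed moment* of $t$ is the expectation of $\prod\langle X_u,X_v\rangle$ when each $X_v$ is drawn independently from a specified one of $p_{z_v}$ and $q_{z_v}$.

**Lemma A.5 (alignment).** The laws $P$ and $Q$ can be rotated so that, for $|t|\le m$, every mixed moment of $t$ is within $C\delta_0\lambda^{-(|t|-1)/2}$ of $\nu_t(P)$.

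*Proof.* For a rooted tree $t$ with root mark $z$ and subtrees $t_c$, define
$$a_t=\sqrt\lambda\int\prod_c\langle a_{t_c},x\rangle\,x\,p_z\,d\omega. \tag{13}$$
Define $b_t$ in the same way from $Q$. These vectors are bounded, by (5).

The inner product $\langle a_t,a_{t'}\rangle$ equals $\lambda^{(|t|+|t'|)/2}$ times the conditional moment of the tree formed by joining the two roots. Let $\Sigma_P,\Sigma_Q$ be the Gram matrices of the vectors $a_t$ and $b_t$ with $|t|\le m$. By (12),
$$|\Sigma_P-\Sigma_Q|\le C\delta_1,\qquad\text{where }\delta_1=\sqrt\lambda\,\delta_0\le C .$$

Rotate the laws so that the $a_t$ and $b_t$ are the columns of $\Sigma_P^{1/2}$ and $\Sigma_Q^{1/2}$, padded with zeros. Let $x,y$ be unit eigenvectors of these two square roots, with eigenvalues $s,s'\ge0$. Then
$$\big|x^\top(\Sigma_P^{1/2}\Sigma_Q^{1/2}-\Sigma_P)y\big|=s|s'-s|\,|x^\top y|\le\big|x^\top(\Sigma_Q-\Sigma_P)y\big| .$$
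Sum the squares over the two eigenbases. It follows that $\langle a_t,a_{t'}\rangle$, $\langle a_t,b_{t'}\rangle$ and $\langle b_t,b_{t'}\rangle$ agree up to $O(\delta_1)$. In particular $|a_t-b_t|^2\le C\delta_1$.

Let $w_t$ be the vector given by (13) when each vertex uses its specified law. We claim that
$$|w_t-a_t|^2\le C\delta_1,\qquad|\langle w_t-a_t,a_{t'}\rangle|\le C\delta_1\quad\text{if }|t|+|t'|\le m. \tag{14}$$
By the previous paragraph, (14) is equivalent to the same statement with $b$ in place of $a$. So, in an induction on $|t|$, we may assume that the root uses $P$.

Write $w_{t_c}=a_{t_c}+y_c$ and expand (13) multilinearly. The term with no $y_c$ is $a_t$. Terms with two or more $y_c$ have norm $O(\delta_1)$. A term with one $y_c$ has norm $O(\sqrt{\delta_1})$, and its inner product with $a_{t'}$ is exactly $\langle y_c,a_{t''}\rangle$. Here $t''$ is $t$ with the subtree $t_c$ replaced by $t'$. Since $|t_c|+|t''|=|t|+|t'|$, this inner product is $O(\delta_1)$ by induction. This proves (14).

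Finally, cut a tree with at least two vertices at an edge, obtaining rooted trees $t'$ and $t''$. By (14),
$$\langle w_{t'},w_{t''}\rangle=\langle a_{t'},a_{t''}\rangle+O(\delta_1).$$
Dividing by $\lambda^{(|t'|+|t''|)/2}$ gives the lemma. For a single vertex, all mixed moments equal one. ∎

### A.3 Proof of Theorem 3.2

For the converse bound, choose whichever of $\mu(P),\mu(Q)$ is closer to $\hat\mu$ in $\|\cdot\|_n$. By Proposition 3.1, each error probability is at most $4C_0/\Delta_n^2$. It remains to prove (3). Rotate $P$ and $Q$ as in Lemma A.5, which does not change $\bar P^n$ or $\bar Q^n$.

**Step 1: reduction to a smooth test.** The two laws of a single mark have chi-square divergence at most $C\delta_0^2$. By Pinsker's inequality, the two laws of $(Z_1,\dots,Z_n)$ are within $C\Delta_n$ in total variation. We may therefore fix the marks $z_1,\dots,z_n$. It suffices to bound the difference between the expectations of an invariant $F:\mathbb S^n\to[0,1]$ under the densities $p_{z_i}$ and $q_{z_i}$.

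Replace the densities $p_{z_i}$ by $\mathcal Tp^\sharp_{z_i}$ one at a time. As a function of $X_i$, the test $F$ depends only on the projection of $X_i$ onto the span of the other points. By Lemmas A.1 and A.2, the total change is at most $Cnd^{-\varepsilon K/2}\le C/d$. Do the same for $Q$.

For $s\in[0,1]$, let $\mathbb E_s$ denote expectation when the rows of $G$ have densities $(1-s)p^\sharp_{z_i}+sq^\sharp_{z_i}$ with respect to $\gamma$. By Lemma A.3(a), it suffices to show that, uniformly in $s$,
$$\Big|\frac d{ds}\mathbb E_s\Phi(GG^\top)\Big|\le C(\Delta_n+\sqrt\lambda). \tag{15}$$

**Step 2: bounds on cumulants.** For a tensor $T$, let $|T|_*$ be the largest Euclidean norm of a tensor obtained by tracing out disjoint pairs of its indices, possibly none. Taking a trace does not increase this norm. By Cauchy–Schwarz, $|T\otimes T'|_*\le|T|_*|T'|_*$.

Let $p$ be a bounded function that is constant on rays. Put $\tilde p(u)=\int p(g+u)\,d\gamma$ and $T_j=\nabla^j\tilde p(0)$, so that $|T_j|\le\sqrt{j!}\,\|p\|$. Since $p$ is constant on rays,
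$$\int p(\sqrt y\,g+u)\,d\gamma=\tilde p(u/\sqrt y).$$
The heat equation at $y=1$ gives $\operatorname{tr}\nabla^2\tilde p=-\langle u,\nabla\tilde p\rangle$. Thus $\operatorname{tr}T_{j+2}=-jT_j$, and so $|T_j|_*\le C_j\|p\|$.

Let $\kappa_j$ be the $j$th cumulant tensor of a row, and let $\dot\kappa_j$ be its derivative in $s$. We suppress their dependence on the mark. The cumulant generating function of $p\gamma$ is $|u|^2/2+\log\tilde p(u)$. It follows that
$$|\kappa_j|_*\le C\ \ (j\ne2),\qquad|\kappa_2-I|_*\le C,\qquad|\dot\kappa_j|_*\le C. \tag{16}$$
Contracting an index with $I$ leaves a tensor unchanged. Hence contracting one index of a tensor with any $\kappa_j$ increases its $*$-norm by at most a constant factor.

**Step 3: diagrams.** A *diagram* consists of a connected multigraph with marked vertices, together with a deterministic tensor $T$. The graph has $v$ vertices and $e\ge1$ edges, and may have loops. Each index of $T$, called a *leg*, is assigned to a vertex.

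Let $\iota$ be an injective, mark-preserving map from the vertices to $\{1,\dots,n\}$. Let $T(G_\iota)$ be the contraction of each leg with the row of its vertex. Let $\partial_\iota$ be the product of the derivatives $\partial_{\iota(a)\iota(b)}$ over the edges $\{a,b\}$. The *value* of the diagram is
$$\sum_\iota\mathbb E_s\big[T(G_\iota)\,\partial_\iota\Phi(GG^\top)\big].$$

Wick's formula and the density bound give $\mathbb E_sT(G_\iota)^2\le C|T|_*^2$. The ordered list of edge indices determines $\iota$. So Cauchy–Schwarz and Lemma A.3(b) bound the absolute value of the diagram by
$$C\,|T|_*\sqrt{n^v/d^e}. \tag{17}$$

Suppose that $|T|_*\le C$. If the graph is not a tree, then $e\ge v$, and (17) is $O(\sqrt\lambda)$. If it is a tree with $e\ge m$, then (17) is $O(\sqrt{n\lambda^m})=O(\sqrt\lambda)$, because $n\lambda^{m-1}\le1$. We call these two kinds of diagrams *negligible*.

**Step 4: expansion.** The derivative in (15) is a sum over $i$, in which the density of row $i$ is replaced by $h=q^\sharp_{z_i}-p^\sharp_{z_i}$. Apply Lemma A.4 to each term. Here $c_0=0$ and $c_j=\dot\kappa_j/j!$.

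By (9), each derivative in $G_i$ does one of two things. It may create an edge from $i$ to some $i'$, with a leg at $i'$. Or it may act on a factor $G_i$ created by an earlier loop, which takes a trace.

Sort the resulting sums by the marks and coincidences of the indices. This gives boundedly many diagrams, each with $|T|_*\le C$. The graph is a tree only when all the new indices are distinct from each other and from $i$. In that case it is a star, whose center we call the root, and each new leaf carries exactly one leg.

Now take a non-negligible diagram that has a leaf with a leg. For each $\iota$, let $i$ be the row of that leaf, and write $T(G_\iota)=\sum_a\theta_aG_{ia}$. The coefficients $\theta_a$ depend only on other rows, and $\mathbb E_s\theta_a^2\le C$.

Apply Lemma A.4 to row $i$, with $h$ equal to $g_a$ times the density of that row. Then $c_j=\kappa_{j+1}(e_a,\cdot)/j!$. The effect is to contract the leg with $\kappa_{j+1}/j!$ and to apply $j$ derivatives in $G_i$. By (16), all the resulting tensors have bounded $*$-norm.

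If a new index repeats, or belongs to the old diagram, the new graph is not a tree. Otherwise the expanded vertex loses its leg and gains $j\ge0$ new leaves, each with one leg.

Repeat this procedure. A non-negligible diagram has at most $m$ vertices, and each vertex is expanded once. So the process ends after at most $m$ rounds, with boundedly many diagrams. Taking $A=m+2$ in Lemma A.4 makes the total remainder $O(n^md\cdot d^{-A})=O(1/d)$.

**Step 5: trees without legs.** Apart from negligible diagrams, we are left with trees that have $e<m$ edges and no legs. Up to a constant factor, the scalar $T$ of such a tree is obtained by placing $\dot\kappa$ at the root and $\kappa$ at the other vertices, and contracting along the edges. The order of each tensor is the degree of its vertex.

Each cumulant is a fixed linear combination of tensor products of moment tensors of a row. The moment tensor of order $j$ of a row is that of its projection to $\mathbb S$, multiplied by the bounded constant $\mathbb E(|G_i|/\sqrt d)^j$. By (7), it is therefore a bounded linear combination of products of copies of $I$ with one moment tensor of $(1-s)p_z+sq_z$.

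Substituting these expressions splits the vertices of the tree, and each copy of $I$ merges two edges. Neither operation creates a cycle. Hence $T$ is a bounded linear combination of products of conditional tree moments, each tree having at most $e$ edges.

In each product, exactly one vertex carries the signed density $q_z-p_z$, which comes from the derivative in $s$. The factor that contains this vertex is an average of differences of two mixed moments. By Lemma A.5, it is $O(\delta_0\lambda^{-e/2})$. The other factors are bounded, by (5).

Thus $|T|\le C\delta_0\lambda^{-e/2}$. By (17), the value of the diagram is at most
$$C\delta_0\lambda^{-e/2}\sqrt{n\lambda^e}=C\Delta_n .$$
This proves (15), and with it the theorem. ∎

### A.4 Proof of Corollary 3.3

Let $V$ be the span of the vectors $u_t$ in (6) with $|t|\le k$. Its dimension is at most the number of rooted marked trees of that size.

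The laws $P$ and $P^V$ give the same distribution to $(\Pi_VX,Z)$. Under $P^V$, the conditional mean of $X$ given $(\Pi_VX,Z)$ is $\Pi_VX$. By induction in (6), $u_t(P^V)=\Pi_Vu_t(P)=u_t(P)$. Hence the tree moments agree.

The quantity $D(P)$ is the $f$-divergence between $P$ and the law obtained from $P$ by redrawing $Y$ from $\mathsf{Bern}(S)$. Both laws are linear in $P$, so $D$ is convex. It is also rotation invariant, and therefore $D(P^V)\le D(P)$.

Finally, if $P\in\mathcal P_B$ then $P^V\in\mathcal P_B$, and the last claim follows from (3). ∎

### A.5 Proof of Theorem 4.1

Conditionally on the first $N$ samples, we apply a fixed level-$\alpha$ test to fresh data. This proves (a).

For (b), take $C_1\ge k$, and take $d_0$ large enough that $N\le d$. The triangle inequality gives
$$\Delta_n(P_{\hat\jmath},P)\le2\|\hat\mu-\mu(P)\|_n+\delta' .$$
Let $\zeta=\mathsf{TV}(\bar P^n_{\hat\jmath},\bar P^n)$. By (2), Proposition 3.1 and Theorem 3.2,
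$$\mathbb E\zeta\le C\Big(2\sqrt{C_0/C_1}+\delta'+d^{-\varepsilon/2}\Big).$$
The envelopes at $P_{\hat\jmath}$ and $P$ differ by at most $\zeta$. So do the powers of the invariant test $\phi_{\hat\jmath}$ at these two laws. The power of Algorithm 2 is therefore at least $\beta_n^{\rm DF}(P)-\delta'-2\mathbb E\zeta$. Choose $\delta'$ small, and $C_1$ and $d_0$ large. ∎

### A.6 Proof of Theorem 5.1 and Remark 2.4

Under a null law $Q$, we have $U_\tau\le\|\hat\mu-\mu(Q)\|_N$. Proposition 3.1 and Markov's inequality give (a).

Under $P$, we have $U_\tau\ge\rho_N(P)-\|\hat\mu-\mu(P)\|_N$. So the test can fail to reject only if $\|\hat\mu-\mu(P)\|_N>\rho_N(P)/2$. This gives (b).

For (c), we may assume that $\rho_n(P)<1/(2B)$. Let $Q\in\mathcal H_\tau^{\rm X}$ satisfy $\Delta_n(P,Q)\le1/(2B)$. Every mark has probability at least $1/(2B)$ under $Q$, and the features are uniform. Hence $Q\in\mathcal P_{2B}$. Every level-$\alpha$ test satisfies $\mathbb E_{\bar Q^n}\phi\le\alpha$. Apply Theorem 3.2 with $2B$ in place of $B$, and take the infimum over $Q$.

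For (d), part (c) gives $\rho_n(P)\ge c\delta$ when $d$ is large. By (2), $\rho_N(P)\ge c\delta\sqrt{C_1}$. Now apply (b).

For Remark 2.4, let $Q\in\mathcal H_\tau^{\rm X}$ and fix a finite partition of $\mathbb S$. The purification theorem of [DWW51] states that, on an atomless probability space, a randomized choice among finitely many actions can be replaced by a deterministic one that preserves the expectations of finitely many bounded payoffs.

It therefore provides a deterministic classifier $\hat\eta$ such that, with $\eta(x)=Q(Y=1\mid x,S=\hat\eta(x))$, both $D$ and all the joint probabilities of a cell and a mark are unchanged. Take refining partitions that generate the Borel sets. The conditional mark probabilities converge weak-$*$ in $L^\infty(\omega)$ to those of $Q$, and so do their $n$-fold products. Hence the rejection probability under $Q$ is a limit of rejection probabilities under deterministic null laws. ∎

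### A.7 Proof of Proposition 6.1

For (a), let $v(Q)=\mathbb E_Q[(2Y-1)X]$. For every real $y$,
$$\mathsf{KL}\big(\mathsf{Bern}(a)\,\|\,\mathsf{Bern}(1/2)\big)\ge y(2a-1)-\log\cosh y,$$
with equality when $2a-1=\tanh y$. Take $y$ to be the coordinate of $X$ along $v(Q)$. For every $Q$ with uniform features, this gives
$$D(Q)\ge|v(Q)|-\int\log\cosh(x_1)\,d\omega,$$
with equality at $Q=P$.

So, for large $d$, every null law satisfies $|v(Q)|\le|v(P)|-c$, where $c>0$ depends on $\tau$. The quantity $|v(Q)|^2$ is a signed sum of four single-edge moments. Hence $\rho_N(P)\ge c'N/\sqrt d$, and Theorem 5.1(b) applies.

For (b), let $p_\ell$ be the probability of rank bin $\ell$, given the trained score. The size proof in [JM24] shows that GRASP rejects with probability at most $\alpha$ whenever $L^{-1}\sum_\ell f(Lp_\ell)\le\tau$. It therefore suffices to show that $p_\ell\to1/L$ in probability.

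Ranks are uniform under a perfect fit. So $p_\ell-1/L=\int h_\ell g_\theta\,d\omega$, where $g_\theta(x)=\tanh\langle\theta,x\rangle$ and the function $h_\ell$, with $|h_\ell|\le1$, is determined by the score.

Let $H$ be the span of the training features. Condition on the training data, the score and $\Pi_H\theta$. The remaining component of $\theta$ has a uniform direction in $H^\perp$. For a conditionally independent copy $\theta'$, we have $\langle\theta,\theta'\rangle\to0$ in probability, because $\dim H=o(d)$.

The integral $\int g_\theta g_{\theta'}\,d\omega$ is Lipschitz in $\theta'$ and vanishes when $\theta'\perp\theta$. By Cauchy–Schwarz in $L^2(\omega\otimes\omega)$,
$$\mathbb E(p_\ell-1/L)^2\le\Big(\mathbb E\Big[\int g_\theta g_{\theta'}\,d\omega\Big]^2\Big)^{1/2}\longrightarrow0. \qquad∎$$

### A.8 Proof of Proposition 6.2

Let $r=\lceil\log^2d\rceil$. For each odd function $\xi:\{\pm1\}^r\to\{\pm1\}$, let $P_\xi$ have uniform features and
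$$2Y-1=\xi(\operatorname{sign}x_1,\dots,\operatorname{sign}x_r)$$
at $X=x$. The labels are balanced, so $P_\xi\in\mathcal P_2$.

For (a), reject when some rotation of this rule reproduces all $n$ labels. This test has power one at every rotation of $P_\xi$. By Sauer's lemma, the rotated rules produce at most $(n+1)^{dr}$ labelings of any $n$ points. Under the null, the labels are fair coins independent of the features. So the level is at most $(n+1)^{dr}2^{-n}$, which tends to zero.

For (b), choose $\xi$ uniformly at random. Among $N\le d^A$ samples, the probability that two sign vectors are equal or opposite is at most $N^22^{-r}=o(1)$. When this does not happen, the labels are independent fair coins, exactly as under the null. The average power over $\xi$ is therefore at most $\alpha+o(1)$, and some member of the family has power no larger. ∎
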